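\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\mr}{\operatorname{mr}}
\begin{document}

\title{Completions of pairwise comparison data that have low rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how small the rank of a reciprocal completion of an incomplete pairwise
comparison matrix can be when rank $1$ (consistency) is impossible. For the worst
data on a graph with acyclic chromatic number $k$, the minimum rank lies between
$\log_4(k/2)$ and $k^2$, and both orders of growth occur. Over chordal graphs with
clique number $k$, the worst case has order $k^2$. We then determine the classes of
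graphs on which, for each $\varepsilon>0$, all data have a completion of bounded rank
whose maximum $3$-cycle product is at most the $(1+\varepsilon)$th power of the least
possible. They are exactly the classes of bounded expansion. For $\varepsilon=0$ there
is no bound on the rank, even for chordal graphs with clique number $3$.
\end{abstract}

\section{Introduction}

A square matrix $A=[a_{xy}]$ with positive entries is \emph{reciprocal} if
$a_{xy}a_{yx}=1$ for all $x,y$. Its entries record ratio comparisons among a set of
alternatives. It is \emph{consistent} if $a_{xy}=w_x/w_y$ for some positive vector
$w$ or, equivalently, if it has rank $1$. One measure of the failure of consistency is
$MT(A)$, the largest of the $3$-cycle products $a_{xy}a_{yz}a_{zx}$. It is an
increasing function of the index introduced in \cite{Kocz}.

If some pairs of alternatives have not been compared, we have a \emph{partial
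reciprocal matrix}, PRM. Its missing entries are usually chosen so as to minimize a
measure of inconsistency \cite{AC,BFK,BFR}; see \cite{CB} for a recent survey.
Furtado and Johnson \cite{FJ} treat this as a matrix completion problem. They show
that a consistent completion exists when all specified cycle products are $1$ (see also
\cite{Ben}), and that data on a chordal graph can be completed without increasing $MT$.
They also point out that chordal rank $1$ completion has no direct analog in higher
rank. Their example of this is not reciprocal, which suggests a question. If a PRM
has no completion of rank $1$, how small can the rank of a \emph{reciprocal} completion
be? Low rank retains some of the benefits of consistency. An $n$-by-$n$ matrix of rank
$r$ is described by $2r$ numbers per alternative, and its Perron vector comes from an
$r$-by-$r$ eigenvalue problem.

The answer is given by graph colorings. In Section \ref{sdata} we bound the minimum
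rank, above and below, by a partition condition on the data. In Section \ref{spat} we
deduce that the rank is bounded for all data on a class of graphs if and only if the
acyclic chromatic number is bounded on the class. For instance, every PRM with a planar
graph has a reciprocal completion of rank at most $18$. In Section \ref{schord} we
find the worst case for chordal graphs with clique number $k$, to within a factor
tending to $2$. It is quadratic in $k$, although rank $2k-1$ suffices when reciprocity
and positivity are not required. In Section \ref{snear} we ask for bounded rank and
nearly minimal $MT$ at the same time. This is possible for all data and every
accuracy precisely on the classes of bounded expansion. Section \ref{sback} contains
the background, and Section \ref{sconc} some closing remarks.

Minimum rank completion of general partial matrices is an established subject
\cite{BBS,CJRW}. For reciprocal completions, we know of no earlier results beyond
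rank $1$. Our lower bounds use a classical theorem of Rosenlicht \cite{Ros}.
The construction in Section \ref{snear} adapts the method by which
Ne\v{s}et\v{r}il and Ossona de Mendez obtain restricted homomorphism dualities
\cite{NO3}.

\section{Background}\label{sback}

In a PRM $A$, the diagonal entries equal $1$, and $a_{xy}$ is specified exactly when
$a_{yx}=1/a_{xy}$ is. The specified off-diagonal pairs are the edges of the graph
$G(A)$. Unless we say otherwise, a \emph{completion} is a reciprocal completion. Let
$\mr(A)$ be the least rank of a completion of $A$, and put
\[
\mr(G)=\max\{\mr(A):G(A)=G\}.
\]
For a PRM, $MT(A)$ is taken over the specified $3$-cycles, and is $1$ if there are
none. Let $MT^*(A)$ be the least value of $MT$ on a completion of $A$; it is attained,
by Lemma \ref{lcycle} below. As in \cite{FJ}, $A$ is called PC$^+$ if the product
along each cycle of $G(A)$ is $1$.

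\begin{theorem}\label{tFJ}
\cite[Theorems 6 and 11]{FJ} A PRM that is PC$^+$ has a consistent completion. A PRM
$A$ with chordal graph satisfies $MT^*(A)=MT(A)$.
\end{theorem}

A proper vertex coloring is \emph{acyclic} if every two color classes induce a forest
\cite{Gru}. The least number of colors in such a coloring of $G$ is the \emph{acyclic
chromatic number} $\chi_a(G)$. Planar graphs have $\chi_a\le5$ \cite{Bor}.

A class $\mathcal G$ of graphs has \emph{bounded expansion} if, for each $p$, there is
a bound on the average degree of the graphs $H$ with the following property: some
member of $\mathcal G$ contains, as a subgraph, a subdivision of $H$ in which each edge
has become a path with at most $p$ edges. This is equivalent to the original
definition in \cite{NO1}; see \cite{Dvo,NObook}. Examples are the planar graphs, graphs
of bounded degree, and graphs of bounded tree-width, which include chordal graphs of
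bounded clique number.

The graph with no vertices has \emph{tree-depth} $0$. A graph has tree-depth at most
$p$ if each component becomes a graph of tree-depth at most $p-1$ when a suitable
vertex is removed. So, graphs of tree-depth $1$ have no edges, and the components of
a graph of tree-depth at most $2$ are stars (possibly single vertices).

\begin{theorem}\label{tNO}
\cite{NO1} Let $\mathcal G$ have bounded expansion. For each $p$ there is an $N$ such
that every $G\in\mathcal G$ has a coloring with $N$ colors in which any $i\le p$ colors
induce a subgraph of tree-depth at most $i$.
\end{theorem}

We also need two facts from algebraic geometry. The first is a form of B\'ezout's
inequality.

\begin{theorem}\label{tAG}
(a) \cite{Hei} The common zero set in $\mathbb C^m$ of any family of polynomials of
degree at most $2$ has at most $2^m$ irreducible components.

(b) \cite{Ros} If $Y$ and $Z$ are irreducible complex affine varieties and the
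polynomial $h$ has no zero on $Y\times Z$, then there are functions $g_1,g_2$ such that
$h(y,z)=g_1(y)g_2(z)$ on $Y\times Z$.
\end{theorem}

Call a partition $X_1,\ldots,X_k$ of the indices of a reciprocal matrix $B$ a
\emph{rank $1$ partition} if all $k^2$ blocks $B[X_i,X_j]$ have rank $1$. Theorem
\ref{tAG} is used only through the following consequence.

\begin{lemma}\label{lblock}
A reciprocal matrix $B$ of rank $r$ has a rank $1$ partition with at most $4^r$
classes.
\end{lemma}

\begin{proof}
Write $b_{xy}=u_x^Tv_y$, with $u_x,v_y\in\mathbb R^r$, and let $S$ be the set of points
$z_x=(u_x,v_x)\in\mathbb C^{2r}$. Define $h((u,v),(u',v'))=u^Tv'$ and, for
$T\subseteq\mathbb C^{2r}$,
\[
T^\circ=\{z\in\mathbb C^{2r}:h(z,z')h(z',z)=1\text{ for all }z'\in T\}.
\]
Let $Z=S^{\circ\circ}$, so that $S\subseteq Z$. Reciprocity says that $S\subseteq
S^\circ$, which gives $Z\subseteq S^\circ$. Hence $h(z,z')h(z',z)=1$ for all $z,z'\in
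Z$. Since $Z$ is defined by equations of degree at most $2$, it has at most $2^{2r}$
irreducible components $Z_i$. Assign each index $x$ to one component containing $z_x$.
As $h$ has no zero on $Z_i\times Z_j$ and $b_{xy}=h(z_x,z_y)$, each resulting block has
rank $1$ by Theorem \ref{tAG}(b).
\end{proof}

\section{A data based approach to low rank completions}\label{sdata}

Let $X_1,\ldots,X_k$ partition the indices of a PRM $A$. For $i\le j$, let $G_{ij}$
be the graph on $X_i\cup X_j$ formed by the edges of $G(A)$ with one end in $X_i$ and
the other in $X_j$. We call the partition \emph{balanced} if each cycle of each
$G_{ij}$ has product $1$ in $A$. The partition into singletons is balanced. Let
$\pi(A)$ be the least number of classes in a balanced partition. Then $\pi(A)=1$ means
that $A$ is PC$^+$, so the next result extends the criterion for a consistent
completion.

\begin{theorem}\label{tdata}
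A partition is balanced for a PRM $A$ if and only if it is a rank $1$ partition of some
completion of $A$. Consequently,
\[
\log_4\pi(A)\le\mr(A)\le\pi(A)^2.
\]
\end{theorem}

\begin{proof}
Consider a rank $1$ partition of a completion $B$. The diagonal blocks are consistent,
so the cycles of $G_{ii}$ have product $1$. For $i<j$ there is a positive vector $w$,
indexed by $X_i\cup X_j$, with $b_{xy}=w_x/w_y$ for $x\in X_i$, $y\in X_j$. By
reciprocity, $b_{yx}=w_y/w_x$ as well. So the cycles of $G_{ij}$ have product $1$.

Conversely, if the partition is balanced, the data on each $G_{ij}$ have a consistent
completion, by Theorem \ref{tFJ}. Take the blocks $B[X_i,X_j]$ and $B[X_j,X_i]$ from
it. This defines a completion $B$ that is a sum of $k^2$ matrices of rank $1$.
The lower bound on $\mr(A)$ follows from Lemma \ref{lblock}.
\end{proof}

\begin{example}\rm
The PRM in \cite[Example 3]{FJ} has $a_{12}=2$, $a_{23}=\frac13$, $a_{34}=5$ and
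$a_{14}=4$, and is not PC$^+$. The partition $\{1,2,3\},\{4\}$ is balanced and gives,
for any $y>0$, the completion
\[
\left[\begin{array}{ccc|c}
1&2&\frac23&4\\[2pt]
\frac12&1&\frac13&y\\[2pt]
\frac32&3&1&5\\[2pt]\hline
\frac14&\frac1y&\frac15&1
\end{array}\right].
\]
Its first three rows are dependent, so it has rank at most $3$. A $3$-by-$3$ reciprocal
matrix with cycle product $c$ has determinant $c+c^{-1}-2$, so every inconsistent
reciprocal matrix has rank at least $3$. Thus $\mr(A)=3$.
\end{example}

\section{Low rank completions: general patterns}\label{spat}

Which patterns guarantee a completion of low rank, whatever the data? For rank $1$,
they are the forests, that is, the graphs with $\chi_a\le2$. The same parameter
controls the general case.

\begin{theorem}\label{tpat}
Let $G$ be a graph with $\chi_a(G)=k\ge2$. Then
\[
\log_4\frac k2\le\mr(G)\le k(k-1)-\left\lfloor\frac k2\right\rfloor .
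\]
In particular, $\mr(G)\le18$ if $G$ is planar.
\end{theorem}

\begin{proof}
For the lower bound, let the specified entries above the diagonal of $A$ be distinct
primes. No cycle of $G$ has product $1$, so, for a balanced partition, every $G_{ij}$
is a forest. Split each class $X_i$ according to a proper $2$-coloring of the forest
$G_{ii}$. The result is a proper coloring of $G$ in which any two colors induce a
subgraph of some $G_{ij}$. Hence $k\le2\pi(A)\le2\cdot4^{\mr(A)}$.

For the upper bound, let $A$ be any PRM with graph $G$, and let $X_1,\ldots,X_k$ be the
classes of an acyclic coloring. For $i<j$, the principal submatrix on $X_i\cup X_j$ has
a consistent completion $W_{ij}$, from which we take the blocks in positions $i,j$ and
$j,i$. No edge lies within a class, so we may choose the diagonal blocks freely. Take
them, two at a time, from $W_{12},W_{34},\ldots$. Each time, four blocks merge into one
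submatrix of rank $1$. If $k$ is odd, take the last diagonal block from $W_{1k}$, so
that it merges with the block in position $k,1$. The completion is now partitioned
into $k^2-k-\lfloor k/2\rfloor$ submatrices of rank $1$.
\end{proof}

The two bounds are far apart, but neither order of growth can be improved. We treat
the lower bound here and the upper bound in the next section.

\begin{example}\label{esub}\rm
Let $G$ be obtained from the complete graph on $X=\{0,1\}^m$ by placing one new vertex
on each edge, and let $S$ be the set of new vertices. It is well known that
$k=\chi_a(G)$ is large. Indeed, suppose that $q$ vertices of $X$ share a color. The
pairs among them whose new vertices have a given color form a forest. So $\binom q2\le
k(q-1)$, which gives $q\le2k$ and $2^m\le2k^2$.

Now let $A$ be any PRM with graph $G$. Fill $B[X,X]$ and $B[S,S]$ with $1$'s. If $s\in
S$ has neighbors $x$ and $y$, choose a coordinate $i$ with $x_i\ne y_i$. For $z\in X$,
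put $b_{sz}=a_{sx}$ if $z_i=x_i$ and $b_{sz}=a_{sy}$ otherwise, and let
$b_{zs}=1/b_{sz}$. Both $b_{sz}$ and $b_{zs}$ are affine functions of $z$. So the rows
of $B$ indexed by $S$ have rank at most $m+2$, and those indexed by $X$ have rank at
most $m+1$. Therefore
\[
\mr(G)\le2m+3\le4\log_2\chi_a(G)+5.
\]
\end{example}

Unrestricted real completions behave differently. Suppose that the vertices can be
ordered so that each has at most $d$ earlier neighbors. Then there is a real completion
$[u_x^Tv_y]$ with $u_x,v_y\in\mathbb R^{2d+1}$, by a standard general position
argument. Choose $u_1,v_1,u_2,v_2,\ldots$ in turn, keeping any $d+1$ of the $u$'s, and
any $d$ of the $v$'s, independent. This is possible because the specified entries leave
an affine space of dimension at least $d+1$ for $u_x$, and at least $d$ for $v_x$. In
Example \ref{esub} we have $d=2$, so rank $5$ suffices for unrestricted completions,
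while $\mr(G)$ tends to infinity with $m$.

\section{Low rank completions: the chordal case}\label{schord}

For a chordal graph with clique number $k$, the preceding argument applies with
$d=k-1$ and gives an unrestricted completion of rank at most $2k-1$. A reciprocal
completion may need much more.

\begin{theorem}\label{tchord}
For $k\ge2$, let $\rho(k)$ be the maximum of $\mr(G)$ over the chordal graphs $G$ with
clique number $k$. Then
\[
\frac{(k-1)(k-2)}2\le\rho(k)\le k(k-1)-\left\lfloor\frac k2\right\rfloor .
\]
\end{theorem}

\begin{proof}
Such a graph has a proper $k$-coloring. Any two colors induce a chordal graph without
triangles, which is a forest. So $\chi_a(G)=k$, and Theorem \ref{tpat} gives the upper
bound.

For the lower bound, let $r_0=(k-1)(k-2)/2$ and $M=k4^{r_0}$. Let $G_0$ be a clique on
$k-1$ vertices, with all entries $1$. To obtain $G_{t+1}$ from $G_t$, attach to each
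$(k-1)$-clique $Q=\{q_1,\ldots,q_{k-1}\}$ of $G_t$ new vertices $x_1,\ldots,x_M$,
each adjacent to just the vertices of $Q$, and specify
\[
a_{x_sq_i}=s^{\,i},\qquad 1\le s\le M,\quad1\le i\le k-1.
\]
The graph $G=G_{k^2}$ is chordal and has clique number $k$. Let $B$ be a completion of
these data, of rank $r\le r_0$. We show that $r\ge r_0$.

Fix a rank $1$ partition of $B$ with at most $4^{r_0}$ classes, and write
$b_{xy}=u_x^Tv_y$, with $u_x,v_y\in\mathbb R^r$. Let $U_x$ and $V_x$ be the spans of
the vectors $u_{x'}$ and $v_{x'}$, respectively, as $x'$ runs over the class of $x$.
Since the blocks have rank $1$, for all $x,y$ there are nonzero linear functionals
$\lambda_{xy}$ on $U_x$ and $\mu_{yx}$ on $V_y$ such that
\begin{equation}\label{epair}
u^Tv=\lambda_{xy}(u)\,\mu_{yx}(v)\qquad(u\in U_x,\ v\in V_y).
\end{equation}
Say that $x$ is \emph{free over} $Q$ if the $\lambda_{xq}$, $q\in Q$, are linearly
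independent, and so are the $\mu_{xq}$, $q\in Q$. Among the $M$ vertices attached to a
clique $Q$ at one step, some $k-1$ lie in the same class. Each of them is free over
$Q$, by (\ref{epair}), because the corresponding Vandermonde matrices $[s^i]$ and
$[s^{-i}]$ are nonsingular.

Start with a $k$-clique of $G_1$, and place its vertices in positions $1,\ldots,k$. To
\emph{renew} a position is to replace its vertex by one that is attached to, and free
over, the other $k-1$. If the clique lies in $G_t$, we take the new vertex from those
added in $G_{t+1}$. For $j=1,\ldots,k$, let stage $j$ consist of renewing positions
$k,k-1,\ldots,j$, in that order. There are $k(k+1)/2<k^2$ renewals, so we remain in $G$.
Let $y_j$ be the last vertex chosen in stage $j$; it is never replaced. Let $C_j$ be
the set of vertices chosen in stages $j,\ldots,k$. Each $x\in C_j$ is free over a set
containing $y_1,\ldots,y_{j-1}$.

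For subspaces $E,F\subseteq\mathbb R^r$, let $\langle E,F\rangle$ denote the rank of
the bilinear form $u^Tv$ on $E\times F$. Put
\[
U_x^j=\{u\in U_x:\lambda_{xy_i}(u)=0\text{ for all }i<j\},
\]
\[
E_j=\sum_{x\in C_j}U_x^j,\qquad F_j=\sum_{x\in C_j}V_x,\qquad
\alpha_j=\langle E_j,F_j\rangle .
\]
Define $\beta_j$ in the same way, with $U,\lambda$ and $V,\mu$ interchanged.

Fix $j<k$ and write $y=y_j$. Let $D$ be the set of the other $k-j$ vertices chosen in
stage $j$, so that $y$ is free over $D\cup\{y_1,\ldots,y_{j-1}\}$. Let
$V_D=\sum_{x\in D}V_x$, and put
\[
a=\dim\operatorname{span}\{\mu_{yx}:x\in C_{j+1}\},\qquad
b=\dim\operatorname{span}\{\lambda_{yx}:x\in C_{j+1}\},
\]
\[
W=\{u\in U_y^j:\lambda_{yx}(u)=0\text{ for all }x\in C_{j+1}\cup\{y\}\}.
\]
Pair the subspaces $W,E_{j+1},E_j$ of $E_j$ with the subspaces $V_D,F_{j+1},V_y$ of
$F_j$. By (\ref{epair}), $W$ is orthogonal to $F_{j+1}$ and to $V_y$, and $E_{j+1}$ is
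orthogonal to $V_y$. The resulting $3$-by-$3$ block matrix is thus block triangular,
and
\begin{equation}\label{etri}
\alpha_j\ge\langle W,V_D\rangle+\alpha_{j+1}+\langle E_j,V_y\rangle .
\end{equation}

The codimension of $W$ in $U_y$ is at most $(j-1)+b+1$. So the restrictions to $W$ of
the $k-1$ independent functionals $\lambda_{yx}$, $x\in D\cup\{y_1,\ldots,y_{j-1}\}$,
span a space of dimension at least $k-1-j-b$. Those with $x\notin D$ vanish on $W$.
Hence $\langle W,V_D\rangle\ge k-1-j-b$.

If $x\in C_{j+1}$, then $\lambda_{xy_1},\ldots,\lambda_{xy_j}$ are independent, so
some $u\in U_x^j\subseteq E_j$ has $\lambda_{xy}(u)=1$. For this $u$, we have
$u^Tv=\mu_{yx}(v)$ on $V_y$. Hence $\langle E_j,V_y\rangle\ge a$.

Now (\ref{etri}), and its counterpart with $U,\lambda$ and $V,\mu$ interchanged, give
\begin{align*}
\alpha_j&\ge\alpha_{j+1}+(k-1-j)+a-b,\\
\beta_j&\ge\beta_{j+1}+(k-1-j)+b-a .
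\end{align*}
When these are added, $a$ and $b$ cancel. Summing over $j=1,\ldots,k-1$, we get
$2r\ge\alpha_1+\beta_1\ge(k-1)(k-2)$.
\end{proof}

\section{Near consistent completions of low rank}\label{snear}

The completions constructed so far take no account of $MT$. We now ask whether the rank
can be kept bounded while $MT$ stays close to its minimum.

It is convenient to take logarithms. For a PRM $A$, write $f(x,y)=\log a_{xy}$. For a
walk $P$, let $f(P)$ be the sum of $f$ along $P$, and let $|P|$ be the number of its
edges. If $B$ is a completion with $MT(B)\le e^s$ and $P$ is a path from $x$ to $y$ in
$G(A)$, then adding over the triangles that join $x$ to the later edges of $P$ gives
\begin{equation}\label{efan}
|f(P)-\log b_{xy}|\le(|P|-1)s .
\end{equation}

\begin{lemma}\label{lcycle}
Let $s\ge0$. A PRM $A$ has a completion $B$ with $MT(B)\le e^s$ if and only if
\begin{equation}\label{ecycle}
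f(\gamma)\le(|\gamma|-2)s
\end{equation}
for every cycle $\gamma$ of $G(A)$, traversed in either direction. In that case,
(\ref{ecycle}) holds for all closed walks $\gamma$ with $|\gamma|\ge2$.
\end{lemma}

\begin{proof}
Necessity follows from (\ref{efan}). Suppose that (\ref{ecycle}) holds for cycles. A
closed walk of length $2$ has sum $0$, and a longer one that is not a cycle splits into
two shorter closed walks. So (\ref{ecycle}) holds for closed walks, by induction.

Let the $x,y$ entry be unspecified. If $P$ and $P'$ are paths from $x$ to $y$, then
(\ref{ecycle}), applied to $P$ followed by the reverse of $P'$, gives
\[
f(P)-(|P|-1)s\le f(P')+(|P'|-1)s .
\]
Choose $f(x,y)=-f(y,x)$ between the largest left side and the smallest right side, or
arbitrarily if there is no such path. Then the cycles through the new edge satisfy
(\ref{ecycle}). Repeat until the matrix is complete.
\end{proof}

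The next lemma is a labeled version of a known property of tree-depth
\cite[Chapter 6]{NObook}. We include the short proof.

\begin{lemma}\label{lfold}
For all $p$ and $q$ there is an $M$ with the following property. Let $G$ have
tree-depth at most $p$, and let its vertices and its ordered pairs of adjacent vertices
carry labels from a set of size $q$. Then there is a map $\varphi:V(G)\to V(G)$ that
takes edges to edges, preserves all labels, and has at most $M$ values.
\end{lemma}

\begin{proof}
We use induction on $p$, the case $p=0$ being trivial. In each component $\Gamma$,
choose $z$ so that $\Gamma-z$ has tree-depth at most $p-1$. Enlarge the label of each
other vertex $x$ to record whether $x$ is adjacent to $z$ and, if so, the labels of
$(x,z)$ and $(z,x)$. Apply the induction hypothesis to $\Gamma-z$, and map $z$ to
itself. This maps $\Gamma$ into a labeled subgraph of bounded size. Such subgraphs
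have boundedly many isomorphism types. Choose one subgraph of each type that occurs,
and map all others of that type onto it.
\end{proof}

\begin{theorem}\label{tnear}
For a class $\mathcal G$ of graphs, the following are equivalent.

(i) $\mathcal G$ has bounded expansion.

(ii) For each $\varepsilon>0$ there is an $R$ such that every PRM $A$ with
$G(A)\in\mathcal G$ has a completion $B$ with
\[
\operatorname{rank}B\le R\qquad\text{and}\qquad MT(B)\le MT^*(A)^{1+\varepsilon}.
\]
\end{theorem}

\begin{proof}
Assume (i). We round the data, collapse the rounded data to a PRM of bounded size,
complete that PRM, and then restore the rounding errors by blocks of rank $1$.

Fix an integer $p\ge3$ with $9/p\le\varepsilon$. Let $G=G(A)$ and $t=\log MT^*(A)$. If
$t=0$, there is a completion of rank $1$, so let $t>0$. A positive diagonal similarity
changes neither ranks nor cycle products. Hence we may assume that some completion with
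$MT=e^t$ has a first row of $1$'s. Then $|f|\le t$ on every edge. Let $f_0$ be obtained
by rounding $f$, toward $0$, to a multiple of $t/p$. It is skew-symmetric, has at most
$2p+1$ values, and satisfies
\[
|f_0|\le t,\qquad|f-f_0|\le t/p .
\]

Let $c$ be a coloring of $G$ with $N$ colors, as in Theorem \ref{tNO}. For each set $I$
of at most $p$ colors, apply Lemma \ref{lfold} to the subgraph induced by $I$, with the
values of $f_0$ as labels (and a constant label on the vertices). We get a map
$\varphi_I$ with at most $M$ values, where $M$ depends only on $p$. Call $x$ and $x'$
equivalent if $c(x)=c(x')$ and $\varphi_I(x)=\varphi_I(x')$ for each $I$ containing this
color. Write $[x]$ for the class of $x$. There are at most $K=NM^{2^N}$ classes.

Let $H$ be the graph on the classes in which $[x]$ and $[y]$ are adjacent whenever
$x$ and $y$ are adjacent in $G$. It has no loops, as $c$ is proper. For such $x,y$, put
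$h([x],[y])=f_0(x,y)$. This is well defined, because it equals
$f_0(\varphi_I(x),\varphi_I(y))$ for $I=\{c(x),c(y)\}$. We claim that every cycle
$\gamma$ of $H$, of length $\ell$, satisfies
\begin{equation}\label{eH}
h(\gamma)\le(\ell-2)(1+3/p)\,t .
\end{equation}
If $\ell>p$, this follows from $h(\gamma)\le\ell t$ and $\ell-2\ge2p/3$. If $\ell\le
p$, let $I$ be the set of colors on $\gamma$. The map $\varphi_I$ is constant on each
class of $\gamma$, and so takes $\gamma$ to a closed walk $\gamma'$ of length $\ell$ in
$G$, with $f_0(\gamma')=h(\gamma)$. By Lemma \ref{lcycle},
\[
h(\gamma)\le f(\gamma')+\ell t/p\le(\ell-2)t+\ell t/p ,
\]
and (\ref{eH}) follows since $\ell\le3(\ell-2)$. By Lemma \ref{lcycle} again, $h$
extends to a skew-symmetric function on all pairs of classes, with all $3$-cycle sums
at most $(1+3/p)t$.

Any two colors $i\ne j$ induce a disjoint union of stars. Choose a center in each star.
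Define $\psi_{ij}=\psi_{ji}$ to be $0$ at each center, and $(f-f_0)(x,z)$ at a leaf $x$
with center $z$. Then $|\psi_{ij}|\le t/p$, and $(f-f_0)(x,y)=\psi_{ij}(x)-\psi_{ij}(y)$
on the edges of these stars. Put $\psi_{ii}=0$. For all vertices $x,y$, with $i=c(x)$
and $j=c(y)$, define
\[
\log b_{xy}=h([x],[y])+\psi_{ij}(x)-\psi_{ij}(y).
\]
Then $B$ is a completion of $A$. The equivalence classes form a rank $1$ partition of
$B$, so $\operatorname{rank}B\le K^2$. Each $3$-cycle sum is at most
$(1+3/p)t+6t/p\le(1+\varepsilon)t$. This proves (ii).

\medskip
Now assume (ii), and fix $p$. Let $R$ be an integer that works for
$\varepsilon=1/(3p)$, and put $K=4^R$. Suppose that $G\in\mathcal G$ contains a
subdivision of a graph $H$ in which each edge has become a path with at most $p$ edges.
Let $H$ have $m$ vertices and average degree $d$. We must bound $d$.

We claim that, for every orientation of $H$, there is a map $c:V(H)\to\{1,\ldots,K\}$
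such that, for all $i\le j$, the edges whose ends have colors $i$ and $j$ contain no
directed cycle. For each arc from $x$ to $y$, let $P$ be the corresponding path from
$x$ to $y$, and define $f$ on its edges so that $f(P)=|P|-\frac23$. A cycle of the
subdivision consists of at least three of these paths, so (\ref{ecycle}) holds with
$s=1$. By Lemma \ref{lcycle}, the data extend to a reciprocal matrix on $V(G)$ with
$MT\le e$. Let $A$ be its restriction to the edges of $G$, and let $B$ be the
completion of $A$ given by (ii). By (\ref{efan}), each arc from $x$ to $y$ satisfies
\[
\log b_{xy}\ge|P|-\tfrac23-(|P|-1)(1+\varepsilon)=\tfrac13-(|P|-1)\varepsilon>0 .
\]
So every directed cycle of $H$ has product greater than $1$ in $B$. On the other hand,
by Lemma \ref{lblock} and Theorem \ref{tdata}, the complete matrix $B$ has a balanced
partition with at most $K$ classes. Its restriction to $V(H)$ proves the claim.

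We now count orientations. An acyclic orientation of a graph is determined by its
out-degrees, since two different orientations with the same out-degrees differ on a
set of arcs that contains a directed cycle. So an orientation that admits a given map
$c$ is determined by the number of arcs from each vertex $x$ to each color $j$. Let
$d_j(x)$ be the number of neighbors of $x$ with color $j$. By the inequality of
arithmetic and geometric means, at most
\[
\prod_{x\in V(H)}\prod_{j=1}^K(1+d_j(x))\le(1+d/K)^{Km}
\]
orientations admit $c$. There are $2^{dm/2}$ orientations and $K^m$ maps. Therefore
$2^{d/2}\le K(1+d/K)^K$, which bounds $d$ in terms of $K$.
\end{proof}

Condition (ii) is strictly stronger than bounded rank alone. If every edge of a
complete graph is replaced by a path with three edges, then $\chi_a\le3$, so all data
have a completion of rank at most $5$. But these graphs do not form a class of bounded
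expansion.

For chordal graphs, Theorems \ref{tFJ} and \ref{tnear} combine as follows.

\begin{corollary}\label{cchord}
For all $k$ and $\varepsilon>0$ there is an $R$ such that every PRM $A$, whose graph is
chordal with clique number at most $k$, has a completion $B$ of rank at most $R$ with
$MT(B)\le MT(A)^{1+\varepsilon}$.
\end{corollary}

The completions in \cite{FJ} achieve $\varepsilon=0$. The next example shows that this
may force full rank.

\begin{example}\label{efull}\rm
Let $n\ge3$ and $\alpha>1$. In an $n$-by-$n$ PRM $A$, specify $a_{1y}=\alpha$ for $y>1$
and $a_{x,x+1}=\alpha$ for $x<n$. The graph is chordal with clique number $3$, so
$\mr(A)\le5$, and $MT(A)=\alpha$. Let $B$ be a completion with $MT(B)=\alpha$, and let
$1<x<y$. The $3$-cycle on $1,x,y$ gives $b_{xy}\le\alpha$. By (\ref{efan}), the path
$x,x+1,\ldots,y$ gives $b_{xy}\ge\alpha$. So every entry above the diagonal is
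$\alpha$, and
\[
\det B=\frac{(\alpha-1)^n\left(\alpha^{1-n}-(-1)^n\alpha^{-1}\right)}
{\alpha-\alpha^{-1}}\ne0 .
\]
Thus the only completion that does not increase $MT$ has rank $n$.
\end{example}

Excluding long cycles does not restore a bound on the rank.

\begin{example}\label{eblocks}\rm
For $\frac15\le\tau\le\frac35$, consider the $5$-by-$5$ reciprocal matrix with
$f(i,i+1)=\tau$ and $f(i,i+2)=2\tau-1$, the indices being taken modulo $5$. The
$3$-cycles $i-1,i,i+1$ have sum $1$, and the other five triples have sums
$\pm(5\tau-2)$, so $MT=e$. Let the specified entries of $A$ form $m$ such diagonal
blocks, with distinct values of $\tau$. Let $B$ be a completion of rank $r$ with
$MT(B)=e$, and take a rank $1$ partition with at most $4^r$ classes.

Suppose that $m>4^{5r}$. Then there are two blocks, with indices $x_i$ and $x_i'$ and
parameters $\tau\ne\tau'$, such that $x_i$ and $x_i'$ lie in the same class for each
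$i$. The quantity $\log(b_{x_iy}/b_{x_i'y})$ has a constant value $\Delta_i^\pm$ as $y$
runs over the class of $x_{i\pm1}$. The $3$-cycles $x_{i-1},x_i',x_{i+1}$ and
$x_{i-1}',x_i,x_{i+1}'$ have sums $1+\Delta_i^--\Delta_i^+$ and
$1-\Delta_i^-+\Delta_i^+$, so $\Delta_i^+=\Delta_i^-$. But
$\tau-\tau'=\Delta_i^+-\Delta_{i+1}^-$ for each $i$, and summing over $i$ gives
$\tau=\tau'$, a contradiction. Hence $r\ge\frac15\log_4m$.
\end{example}

\section{Conclusions}\label{sconc}

We have answered two questions about a class of patterns. 1) All data on the class
have reciprocal completions of bounded rank if and only if its acyclic chromatic
number is bounded. 2) Bounded rank is compatible with nearly minimal $MT$, for all data
and each $\varepsilon>0$, if and only if the class has bounded expansion. Chordal
graphs with clique number $k$ have both properties, and the worst minimum rank among
them has order $k^2$.

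Some quantitative matters remain open. The bounds in Theorem \ref{tchord} differ by a
factor of about $2$ for large $k$. The value of $R$ that our proof of Theorem
\ref{tnear} provides is very large, and we do not know the best dependence on
$\varepsilon$, even in Corollary \ref{cchord}.

\end{document}
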